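# Doubly infinite residual networks that do not collapse: a jump process approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual networks (ResNets) whose parameters shrink with the number of layers have well-behaved large-depth limits. Peluchetti and Favaro (2021) found that this can cost all nonlinearity: with shallow tanh blocks and i.i.d. Gaussian weights, a ResNet of unbounded depth and width collapses to a linear model. In this paper, we determine how far their conclusion extends among symmetric i.i.d. initializations. The collapse occurs for every joint growth of depth and width if and only if the weights are in the Gaussian domain of attraction. For weights attracted to an $\alpha$-stable law with $\alpha<2$, the hidden units converge to a McKean–Vlasov jump process, and the output converges to a Gaussian process with a strictly positive definite kernel. Then, we show that gradients stay bounded if $\alpha>1$ and explode if $\alpha\le1$. Hence $1<\alpha<2$ is exactly the range in which the unmodified architecture is nonlinear and free of exploding gradients. No relation between depth and width is assumed.

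## 1. Introduction

Wide networks with light-tailed random weights behave as Gaussian processes (Neal, 1996), and deep ResNets with small Gaussian weights behave as diffusions (Peluchetti and Favaro, 2020). Peluchetti and Favaro (2021) combined the two limits for the recursion
$$x_{l+1}=x_l+\phi(W_lx_l+b_l).$$
For activations such as $\phi=\tanh$, they reached a positive and a negative conclusion. Gradients do not explode with depth, but the limiting kernel and the limiting neural tangent kernel (NTK) are affine, so that inference reduces to linear regression. They derived the second conclusion heuristically, for Gaussian weights, and attributed it to i.i.d. parameters and shallow blocks.

Nonlinear kernels arise if an activation is placed before the weights (Hayou et al., 2021), and for such ReLU networks with Gaussian weights the two limits commute (Hayou and Yang, 2023). Joint limits are also known during training, for linear blocks (Zhang and Hayou, 2026) and two-layer blocks (Chaintron et al., 2026). At fixed width, Marion et al. (2022) identified the critical scaling for independent light-tailed weights, and Benning et al. (2026) obtained non-Brownian limits from correlations across layers. These works do not say whether i.i.d. parameters and shallow blocks force the collapse.

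Heavy-tailed weights have mostly been studied without skip connections. At fixed depth, they lead to stable processes in the large-width limit (Neal, 1996; Favaro et al., 2020; Jung et al., 2021). For their effect on the propagation of perturbations, see Qu et al. (2022) and arXiv:2612.46779. Closest to our question, Favaro et al. (2021, Section 4.3) proposed shrinking stable weights with the depth, and conjectured a Lévy-driven limit at finite width.

### 1.1 Our contributions

We keep the tanh architecture of Peluchetti and Favaro (2021) and change only the law of the hidden weights. Each of their two conclusions turns out to have a sharp boundary. For weights attracted to an $\alpha$-stable law, the results are as follows.

| Index | Example: Student's $t$ | Limiting kernel | Gradients |
|---|---|---|---|
| $\alpha=2$ | at least 2 degrees of freedom | affine | bounded |
| $1<\alpha<2$ | $\alpha$ degrees of freedom | strictly positive definite | bounded |
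| $0<\alpha\le1$ | $\alpha$ degrees of freedom | strictly positive definite | exploding |

Our characterization of the collapse also covers laws that belong to no domain of attraction.

The forward analysis follows the compactness and uniqueness scheme of propagation of chaos (Sznitman, 1991; see Jourdain et al., 2008, for Lévy noise). Our jump coefficient is not Lipschitz in mean square, so uniqueness needs a separate argument. The gradient bound uses a Lyapunov function whose second derivative cancels a singular growth rate, an idea that goes back to Zvonkin (1974).

### 1.2 Organization of the paper

Section 2 gives the model and the assumptions. Section 3 treats forward propagation, Section 4 treats gradients and training, and Section 5 discusses what remains open. All proofs are in Appendix A.

## 2. Preliminaries on domains of attraction, and notation

Let $\phi=\tanh$, applied element-wise. The ResNet of depth $L$ and width $D$ maps $z\in\mathbb R^Z$ to $\hat y(z)$ by
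$$x_0=Az,\qquad u_l=W_lx_l+b_l,\qquad x_{l+1}=x_l+\phi(u_l),\qquad \hat y=\frac{\langle G,x_L\rangle}{\sqrt D}.\tag{1}$$
Fix $\sigma_w,\sigma_b>0$ and a symmetric random variable $\xi$ that is not almost surely zero. Put
$$h(r)=\mathbb E\min(\xi^2/r^2,1),\qquad n=LD.$$

**Assumption 1 (i.i.d. parameters and scaling).** We have $W_l=\varepsilon^W_l/a_n$ and $b_l=\sigma_b\varepsilon^b_l/\sqrt L$, where $a_n>0$ and $nh(a_n)\to\sigma_w^2$. The entries of $\varepsilon_l^W$ are copies of $\xi$, those of $A,G,\varepsilon^b_l$ are standard Gaussian, and all entries are independent.

Such a sequence $a_n\to\infty$ always exists, because $h$ is positive, continuous and decreases to zero. It is the classical normalization for a sum of $n$ copies of $\xi$. A standard Gaussian $\xi$ with $a_n=\sqrt n/\sigma_w$ gives the model of Peluchetti and Favaro (2021), with unit integration time and unit input and output variances.

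**Assumption 2 (index $\alpha$).** For some $\alpha\in(0,2]$, $\mathbb P(|\xi|>r)/h(r)\to1-\alpha/2$ as $r\to\infty$.

This is the classical criterion for $\xi$ to be in the domain of attraction of a symmetric $\alpha$-stable law (Feller, 1971, Section XVII.5). The case $\alpha=2$ is the Gaussian domain, which contains all laws of finite variance.

Let $\nu_n$ be $n$ times the law of $\xi/a_n$. Since $r^2h(r)=2\int_0^rs\,\mathbb P(|\xi|>s)\,ds$, Assumption 2 says that $rh'(r)/h(r)\to-\alpha$. Hence, for every $0<\gamma<\alpha$ and all large $n$,
$$\nu_n(|r|>s)\le nh(sa_n)\le Cs^{-\gamma}\qquad(s\ge1).\tag{2}$$
Moreover, $\nu_n(|r|>s)\to\sigma_w^2(1-\alpha/2)s^{-\alpha}$ for every $s>0$. For $\alpha<2$, this limit is the tail of
$$\nu_\alpha(dr)=\tfrac14\sigma_w^2\,\alpha(2-\alpha)\,|r|^{-1-\alpha}dr,$$
which satisfies $\int\min(r^2,1)\,\nu_\alpha(dr)=\sigma_w^2$. Convergence of tails and of total masses gives the weak convergence
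$$\min(r^2,1)\,\nu_n(dr)\ \longrightarrow\ \begin{cases}\min(r^2,1)\,\nu_\alpha(dr),&\alpha<2,\\ \sigma_w^2\,\delta_0(dr),&\alpha=2.\end{cases}\tag{3}$$

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathbf 1$ for a vector of ones, $J(x_L,x_l)$ for the Jacobian of $x_L$ with respect to $x_l$, and $\hat\mu$ for the characteristic function of $\mu$. The notation $L,D\to\infty$ refers to any sequence with $\min(L,D)\to\infty$. Constants $c,C>0$ never depend on $L$ or $D$.

## 3. Doubly infinite ResNets with i.i.d. weights

### 3.1 The limiting process

Fix inputs $z^{(1)},\dots,z^{(N)}$ with Gram matrix $\Sigma$. Let $x_{l,i}\in\mathbb R^N$ collect the values of unit $i$ of layer $l$ at these inputs, and put
$$\mu^{L,D}_t=\frac1D\sum_{i=1}^D\delta_{x_{\lfloor Lt\rfloor,i}},\qquad K^{L,D}_t=\int xx^\top\mu_t^{L,D}(dx),\qquad 0\le t\le1.$$
For $k\in\mathbb R^N$ define
$$\Psi(k,\mu)=\frac{\sigma_b^2}2\langle k,\mathbf 1\rangle^2+\begin{cases}\displaystyle\iint\big(1-\cos\langle k,\phi(rx)\rangle\big)\,\nu_\alpha(dr)\,\mu(dx),&\alpha<2,\\[2mm] \displaystyle\frac{\sigma_w^2}2\int\langle k,x\rangle^2\mu(dx),&\alpha=2.\end{cases}$$

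**Theorem 1.** *Under Assumptions 1 and 2, there is a unique weakly continuous path $(\mu_t)_{t\le1}$ of probability measures on $\mathbb R^N$, with bounded fourth moments, such that*
$$\hat\mu_t(k)=\exp\Big(-\tfrac12k^\top\Sigma k-\int_0^t\Psi(k,\mu_s)\,ds\Big).\tag{4}$$
*Let $K_t$ be the covariance of $\mu_t$. As $L,D\to\infty$, we have $\mu^{L,D}_t\to\mu_t$ weakly and $K_t^{L,D}\to K_t$, uniformly in $t$, in probability. The outputs $(\hat y(z^{(m)}))_{m\le N}$ converge in distribution to $\mathcal N(0,K_1)$.*

Each entry of $K_t$ is a limit of quantities involving only two inputs, so it defines a kernel $K_t(z,z')$.

For $\alpha<2$, equation (4) says that $\mu_t$ is the law of
$$X_t=\big(\langle\Xi,z^{(m)}\rangle+\sigma_bB_t\big)_{m\le N}+Y_t.\tag{5}$$
Here $\Xi\sim\mathcal N(0,I_Z)$, the Brownian motion $B$ and the process $Y$ are independent. The process $Y$ is symmetric, has independent increments, and jumps by $\phi(rx)$ at rate $\nu_\alpha(dr)\mu_t(dx)$. Thus a unit occasionally receives a large weight from another unit, and adds a nonlinear function of that unit to itself.

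**Theorem 2.** *Under Assumptions 1 and 2, if $\alpha=2$ then*
$$K_1(z,z')=e^{\sigma_w^2}\langle z,z'\rangle+\frac{\sigma_b^2}{\sigma_w^2}\big(e^{\sigma_w^2}-1\big).\tag{6}$$
*If $\alpha<2$ then*
$$K_1=\Sigma+\sigma_b^2\mathbf 1\mathbf 1^\top+\int_0^1\!\!\iint\phi(rx)\phi(rx)^\top\,\nu_\alpha(dr)\,\mu_t(dx)\,dt,\tag{7}$$
*and this matrix is positive definite for every finite set of distinct inputs.*

Formula (6) is the kernel found by Peluchetti and Favaro (2021). Its matrices have rank at most $Z+1$, whereas (7) has rank $N$ for every $N$.

**Remark.** The limiting output is Gaussian even if $\xi$ has no mean. In (1) the activation is applied after the weights, so it bounds every jump.

### 3.2 Collapse to a linear model

We say that the ResNet *collapses* along a sequence $L,D\to\infty$ if
$$\sum_mk_m\hat y(z^{(m)})\to0\quad\text{in probability}$$
for all inputs and coefficients with $\sum_mk_m=0$ and $\sum_mk_mz^{(m)}=0$. Equivalently, on each finite set of inputs, the distance from $\hat y$ to the affine functions tends to zero. The next theorem does not require Assumption 2.

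**Theorem 3.** *Under Assumption 1, the following are equivalent:*

*i) the ResNet collapses along every sequence $L,D\to\infty$;*

*ii) the ResNet collapses along $L=D\to\infty$;*

*iii) $\xi$ is in the Gaussian domain of attraction.*

## 4. Gradients of doubly infinite ResNets

### 4.1 The threshold for exploding gradients

A weight $r$ leaving a unit of value $x$ contributes about $r\phi'(rx)$ to the Jacobian, and
$$\int r^2\phi'(rx)^2\,\nu_\alpha(dr)=c\,|x|^{\alpha-2}.$$
Large weights are therefore damped by saturation, except at units close to zero. The singularity is integrable exactly when $\alpha>1$. The next two theorems show that this calculation identifies the true threshold.

**Theorem 4.** *Let Assumptions 1 and 2 hold with $\alpha>1$, and let $z\neq0$. There is $L_0$ such that, for each $\epsilon>0$, there are $R$ and $L_\epsilon\ge L_0$ for which*
$$\mathcal J=\frac1D\|J(x_L,x_0)\|^2+\frac1{LD}\sum_{l=1}^L\|J(x_L,x_l)\|^2$$
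*satisfies $\mathbb P(\mathcal J>R)\le\epsilon$ for all $L\ge L_\epsilon$ and all $D\ge1$. In particular, $\mathcal J$ is bounded in probability as $L,D\to\infty$.*

**Theorem 5.** *Let Assumptions 1 and 2 hold. Let $z_s=z+se$, $0\le s\le1$, be a segment with $e\ne0$ that avoids the origin, and put*
$$\mathcal G=\int_0^1\Big(\frac{d}{ds}\hat y(z_s)\Big)^2ds.$$
*As $L,D\to\infty$, $\mathcal G$ is bounded in probability if $\alpha>1$, and $\mathcal G\to\infty$ in probability if $\alpha\le1$.*

### 4.2 Weakly trained ResNets and the tangent kernel

As in Peluchetti and Favaro (2021), the NTK $\mathcal K$ is the Gram matrix of the gradients of the outputs with respect to the unscaled parameters $(A,\varepsilon^W,\varepsilon^b,G)$, at initialization. Weak training means training $G$ alone.

**Corollary 6.** *Let Assumptions 1 and 2 hold with $\alpha<2$. Fix distinct inputs, and let $\lambda>0$ be the least eigenvalue of $K_1$. With probability tending to one as $L,D\to\infty$:*

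*i) for every $y\in\mathbb R^N$, weak training by gradient flow on $\frac12\|\hat y-y\|^2$ gives $\|\hat y(t)-y\|\le e^{-\lambda t/2}\|\hat y(0)-y\|$ at all times $t$;*

*ii) the least eigenvalue of $\mathcal K$ is at least $\lambda/2$.*

*If also $\alpha>1$ and the inputs are nonzero, the condition number of $\mathcal K$ is bounded in probability.*

In particular, the NTK cannot converge to an affine kernel when $\alpha<2$.

## 5. Discussion

For symmetric i.i.d. weights, the collapse found by Peluchetti and Favaro (2021) extends to the whole Gaussian domain of attraction and no further. The absence of exploding gradients extends to every index above one, and fails for Cauchy weights. Between these two boundaries, i.i.d. parameters and shallow blocks give a nonlinear doubly infinite limit with bounded gradients.

Our results concern initialization and weak training. We have not proved that the NTK converges for $1<\alpha<2$, or that it stays constant when all layers are trained. The gradient bound uses $\sigma_b>0$ and the saturation of tanh. Asymmetric weights and activations that are not odd produce drift terms, and would need a different analysis.

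## Appendix A. Proofs

### A.1 Estimates for one layer

This subsection uses only Assumption 1. Let $\mathcal C$ be the class of even $C^4$ functions $F:\mathbb R^N\to\mathbb R$ with $F(0)=0$ whose derivatives of orders $0$ to $4$ are bounded.

**Lemma 7.** *Let $U_j$ be finitely many independent symmetric vectors, with sum $S$, and let $\eta=\sum_j\mathbb E\min(\|U_j\|^2,1)$. Then $\mathbb E\min(\|S\|^2,1)\le\eta$, and for $F\in\mathcal C$,*
$$\Big|\mathbb EF(S)-\sum_j\mathbb EF(U_j)\Big|\le C_F\,\eta^2.$$

*Proof.* Multiply the $U_j$ by independent random signs and apply Jensen's inequality in the signs. This gives $\mathbb E\min(\|S\|^2,1)\le\mathbb E\min(\sum_j\|U_j\|^2,1)\le\eta$.

The function
$$T(s,u)=\tfrac12[F(s+u)+F(s-u)]-F(s)-F(u)$$
is even in each variable and vanishes when either variable is zero. Taylor's formula in each variable gives $|T(s,u)|\le C_F\min(\|s\|^2,1)\min(\|u\|^2,1)$. The partial sums $S_j$ satisfy
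$$\mathbb EF(S_j)-\mathbb EF(S_{j-1})-\mathbb EF(U_j)=\mathbb ET(S_{j-1},U_j).$$
Sum over $j$, using independence and the first claim. ∎

Let $\mathbb E_l$ denote expectation given $A$ and $(W_m,b_m)_{m<l}$. Under this conditioning, the vectors
$$u_{l,i}=\sum_jW_{l,ij}x_{l,j}+b_{l,i}\mathbf 1$$
are symmetric and i.i.d. over $i$. So are the bounded increments $\Delta_{l,i}=\phi(u_{l,i})$. In particular, each $(x_{l,i})_l$ is a martingale. Put
$$q_l=\frac1D\sum_i\|x_{l,i}\|^2,\qquad Q_l=\frac1D\sum_i\|x_{l,i}\|^4,\qquad\mathcal A_nF(x)=\int F(rx)\,\nu_n(dr).$$
Since $\min(r^2\|x\|^2,1)\le(1+\|x\|^2)\min(r^2,1)$, Lemma 7 applies to $u_{l,i}$ with $\eta\le C(1+q_l)/L$. Using $q_l^2\le Q_l$ and a Taylor expansion for the bias, we obtain
$$\mathbb E_l\|\Delta_{l,i}\|^2\le C(1+q_l)/L,\tag{8}$$
$$L\,\mathbb E_lF(u_{l,i})=\frac{\sigma_b^2}2\mathbf 1^\top\nabla^2F(0)\mathbf 1+\frac1D\sum_j\mathcal A_nF(x_{l,j})+O\Big(\frac{1+Q_l}L\Big)\qquad(F\in\mathcal C).\tag{9}$$

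By symmetry and boundedness of the increments,
$$\mathbb E_l\|x_{l+1,i}\|^4\le\|x_{l,i}\|^4+C(1+\|x_{l,i}\|^2)\,\mathbb E_l\|\Delta_{l,i}\|^2.$$
Hence $\mathbb E_lQ_{l+1}\le Q_l+C(1+Q_l)/L$. Iteration and Doob's inequality give
$$\mathbb E\max_{l\le L}Q_l\le C,\tag{10}$$
uniformly over bounded sets of inputs.

### A.2 Forward propagation

**Proof of Theorem 1.**

*Uniqueness.* If $\alpha=2$, any solution of (4) is centered Gaussian, with
$$K_t=\Sigma+\int_0^t(\sigma_b^2\mathbf 1\mathbf 1^\top+\sigma_w^2K_s)\,ds.\tag{11}$$
This linear equation has a unique solution.

Let $\alpha<2$, and let $\mu,\mu'$ be two solutions. Let $\omega(t)$ be the minimum of $\int\|x-x'\|^\alpha d\pi$ over couplings $\pi$ of $\mu_t$ and $\mu'_t$, and let $\Omega(t)=\int_0^t\omega(s)\,ds$. For a continuous nonnegative cost and measurably varying marginals, optimal couplings $\pi_t$ can be chosen measurably (Villani, 2009, Corollary 5.22).

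Fix $t$. Let $(Y,Y')$ be symmetric and infinitely divisible, without Gaussian part, with Lévy measure the image of $1_{[0,t]}(s)\,ds\,\nu_\alpha(dr)\,\pi_s(dx,dx')$ under $(\phi(rx),\phi(rx'))$. Adding the same independent Gaussian vector to $Y$ and $Y'$, as in (5), couples $\mu_t$ and $\mu_t'$. Therefore $\omega(t)\le\mathbb E\|Y-Y'\|^\alpha$.

We have $\|\phi(rx)-\phi(rx')\|\le\min(|r|\,\|x-x'\|,2\sqrt N)$. So the Lévy measure $\Pi$ of $Y-Y'$ is supported in the ball of radius $2\sqrt N$, and
$$\Pi(\|y\|>s)\le C\,\Omega(t)\,s^{-\alpha}\qquad(s>0).$$
Split the jumps at size $\eta\le1$. The small jumps have total second moment at most $C\Omega\eta^{2-\alpha}$. By Jensen's inequality in the signs and subadditivity of $s\mapsto s^{\alpha/2}$, the sum of the large jumps has $\alpha$-th moment at most
$$\int_{\|y\|>\eta}\|y\|^\alpha\,\Pi(dy)\le C\Omega\log(e/\eta).$$
When $0<\Omega\le1$, the choice $\eta=\Omega^{1/\alpha}$ gives $\Omega'=\omega\le C\Omega\log(e/\Omega)$. Since $\Omega(0)=0$ and $\int_0^1\frac{ds}{s\log(e/s)}=\infty$, it follows that $\Omega\equiv0$. Hence $\mu=\mu'$.

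*The network almost solves (4).* For $F\in\mathcal C$, the function $F(rx)/\min(r^2,1)$ extends continuously to $r=0$, with value $\frac12x^\top\nabla^2F(0)x$. It is bounded by $C(1+\|x\|^2)$. By (3), $\mathcal A_nF$ converges locally uniformly to a continuous function $\mathcal AF$, and consequently
$$\sup_x\frac{|\mathcal A_nF(x)-\mathcal AF(x)|}{1+\|x\|^4}\to0.\tag{12}$$
For $F_k(u)=1-\cos\langle k,\phi(u)\rangle$ we have $\nabla^2F_k(0)=kk^\top$ and
$$\Psi(k,\mu)=\tfrac12\sigma_b^2\langle k,\mathbf 1\rangle^2+\int\mathcal AF_k\,d\mu.$$

Let $\chi_l$ be the characteristic function of $\mu^{L,D}_{l/L}$ at $k$. The increment $\chi_{l+1}-\chi_l$ has conditional mean $-\chi_l\,\mathbb E_lF_k(u_{l,1})$. Its conditional variance is at most $\|k\|^2\mathbb E_l\|\Delta_{l,1}\|^2/D$. By (8), (10) and Doob's inequality, the martingale part of $\chi$ is uniformly $O(D^{-1/2})$ in mean square. For a path $\mu$, define
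$$e_k(\mu)=\sup_{t\le1}\Big|\hat\mu_t(k)-e^{-k^\top\Sigma k/2}+\int_0^t\hat\mu_s(k)\Psi(k,\mu_s)\,ds\Big|.$$
Then (9), (10), (12) and the law of large numbers for $\chi_0$ show that $e_k(\mu^{L,D})\to0$ in probability. Enumerate $\mathbb Q^N$ as $(k_m)$, and put $\mathcal E=\sum_m2^{-m}\min(e_{k_m},1)$. Then $\mathcal E(\mu^{L,D})\to0$ in probability.

*Compactness.* The set $\mathcal P_R$ of laws with fourth moment at most $R$ is weakly compact. On it, the second moments and $\Psi(k,\cdot)$ are bounded and continuous, and the maps $\mu\mapsto\hat\mu(k_m)$ generate the topology.

Take any sequence of paths in $\mathcal P_R$ with $\mathcal E\to0$. For each $m$, the functions $t\mapsto\hat\mu_t(k_m)$ are within $o(1)$ of uniformly Lipschitz functions. By the Arzelà–Ascoli theorem and a diagonal argument, a subsequence converges uniformly to a continuous path with $\mathcal E=0$. This path satisfies (4) for rational $k$, and by continuity for all $k$.

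By (10), $\mu^{L,D}$ stays in $\mathcal P_R$ with probability at least $1-C/R$. So such sequences exist for large $R$, and (4) has a solution. By uniqueness, every path in $\mathcal P_R$ with small enough $\mathcal E$ is uniformly close to this solution, both weakly and in second moments. Letting $L,D\to\infty$ and then $R\to\infty$ proves the convergence.

Finally, given the hidden layers, the outputs have law $\mathcal N(0,K_1^{L,D})$. ∎

**Proof of Theorem 2.** Solving (11) gives (6), and taking the covariance of (5) gives (7).

Let $\alpha<2$, $t>0$, and let the inputs be distinct. In (5), each of the variables $X_t^{(m)}$ and $X_t^{(m)}\pm X_t^{(m')}$, $m\ne m'$, has an independent nondegenerate Gaussian summand. So, for $\mu_t$-almost every $x$, the squares of the coordinates of $x$ are distinct and nonzero.

Fix such an $x$ and $k\neq0$. Every odd Taylor coefficient of tanh is nonzero. If $\langle k,\phi(rx)\rangle$ vanished for all $r$, we would have $\sum_mk_m(x^{(m)})^{2j+1}=0$ for all $j\ge0$, and the Vandermonde determinant would give $k=0$. Thus $\int\langle k,\phi(rx)\rangle^2\nu_\alpha(dr)>0$, and (7) gives $k^\top K_1k>0$. ∎

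**Proof of Theorem 3.** Theorem 1 and (6) show that iii) implies i), and i) implies ii).

Suppose that iii) fails. Then there are $c>0$ and $r_j\to\infty$ with $\mathbb P(|\xi|>r_j)\ge c\,h(r_j)$. Let $n_j$ be the largest perfect square with $n_jh(r_j)\le\sigma_w^2/2$, so that $n_jh(r_j)\to\sigma_w^2/2$. For large $j$ we have $h(a_{n_j})>h(r_j)$, and hence $a_{n_j}<r_j$. It follows that
$$\nu_{n_j}(|r|>1)\ge n_j\,\mathbb P(|\xi|>r_j)\ge c\,\sigma_w^2/3.\tag{13}$$

Take $L=D=\sqrt{n_j}$, the inputs $(-e,e,3e)$ with $\|e\|=1$, and $k=(1,-2,1)$. This $k$ annihilates affine functions. Let
$$F=\langle k,\phi(\cdot)\rangle^2\in\mathcal C,\qquad E=\{x:\ x^{(1)}\le-1,\ x^{(2)}\ge1\}.$$
For $x\in E$ and $r>1$, we have $\langle k,\phi(rx)\rangle\le1-3\tanh1<-1$. By (13), $\mathcal A_{n_j}F\ge c1_E$.

Each $x_{0,i}$ has the form $(-g,g,3g)$ with $g$ standard Gaussian. Also, $\mathbb E\|x_{l,i}-x_{0,i}\|^2\le Cl/L$ by (8) and (10). Chebyshev's inequality gives $t_0\in(0,1)$ such that $\mathbb P(x_{l,i}\in E)\ge\frac12\mathbb P(g\ge2)$ for $l\le t_0L$.

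Let $V=k^\top K_1^{L,D}k$. By orthogonality of martingale increments, (9) and (10),
$$\mathbb EV=\sum_{l<L}\mathbb EF(u_{l,1})\ge c-C/L.$$
Moreover $\mathbb EV^2\le C$ by (10). The Paley–Zygmund inequality gives $\mathbb P(V\ge c)\ge c$ for large $j$. Given the hidden layers, $\sum_mk_m\hat y(z^{(m)})$ has law $\mathcal N(0,V)$. Hence ii) fails. ∎

### A.3 A Lyapunov function for the Jacobian

In this subsection there is a single input $z\neq0$, and $\alpha>1$. Fix
$$1<\gamma<\alpha,\qquad 2-\gamma<\beta<1,\qquad M<\infty.$$
Constants may depend on these choices, and $L$ is large enough for (2) to hold.

In Lemmas 8 and 9 we condition on the past of layer $l$ and assume $q_l\le M$. We write $x_j=x_{l,j}$; almost surely, none of these numbers is an integer. Let $(W_j)_{j\le D}$ be one row of $W_l$ and $b$ the corresponding bias, and put
$$p=\sum_jW_jx_j,\qquad u=p+b,\qquad\Delta=\phi(u).$$

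**Lemma 8.** *For $v\in\mathbb R^D$ and $w=\sum_jW_jv_j$,*
$$\mathbb E\big[e^{-|p|}w^2\big]\le CS(v),\qquad\text{where }S(v)=\frac1{LD}\sum_jv_j^2\big(1+|x_j|^{\gamma-2}\big).$$

*Proof.* By (2), $\int\min(r^2s^2,1)\,\nu_n(dr)\le C(s^\gamma+s^2)$ for all $s>0$. Therefore
$$\sum_j\mathbb E\min(W_j^2x_j^2/t^2,1)\le Ct^{-\gamma}/L\qquad(t\ge1/4).\tag{14}$$
The left side bounds $\sum_j\mathbb P(|W_jx_j|>t)$. By Lemma 7, it also bounds the probability that any fixed subsum of $p$ exceeds $t$ in absolute value. From (2) and $\gamma>1$ we also have, for $R\ge1$,
$$\int_{|r|\le R}r^2\,\nu_n(dr)\le CR^{2-\gamma},\qquad\int_{|r|>R}|r|^{2-\gamma}\,\nu_n(dr)\le CR^{2-2\gamma}.\tag{15}$$

Call $j$ *large* if $|W_jx_j|>1$. Write $w=w'+w''$, where $w''$ is the sum over large indices. The terms of $w'$ are independent and symmetric, so the first bound in (15) gives $\mathbb E(w')^2\le CS(v)$. If $\mathsf N$ is the number of large indices, then
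$$(w'')^2\le\mathsf N\sum_{j\text{ large}}W_j^2v_j^2.$$

Fix $j$, condition on $W_j$, and suppose that $t=|W_jx_j|>1$. Let $p'$ and $\mathsf N'$ be computed without index $j$. By independence and (14),
$$\begin{aligned}\mathbb E\big[(1+\mathsf N')1_{|p'|>t/2}\big]\le{}&\mathbb P(|p'|>t/2)+\sum_{m\ne j}\mathbb P(|W_mx_m|>t/4)\\&+\sum_{m\ne j}\mathbb P(m\text{ large})\,\mathbb P(|p'-W_mx_m|>t/4)\ \le\ Ct^{-\gamma}.\end{aligned}$$
If $|p'|\le t/2$, then $e^{-|p|}\le e^{-t/2}$. Since $\mathbb E\mathsf N'\le C$, we conclude that $\mathbb E[\mathsf Ne^{-|p|}\mid W_j]\le Ct^{-\gamma}$. Thus
$$\mathbb E\big[e^{-|p|}(w'')^2\big]\le\frac C{LD}\sum_jv_j^2\int_{|rx_j|>1}r^2|rx_j|^{-\gamma}\,\nu_n(dr).$$
If $|x_j|\le1$, the integral is at most $C|x_j|^{\gamma-2}$ by (15). If $|x_j|>1$, the integrand is at most $\min(r^2,|r|^{2-\gamma})$, so the integral is at most $C$. ∎

To control the singular factor in $S(v)$, let $\delta(x)$ be the distance from $x$ to $\mathbb Z$, and put
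$$H(x)=\delta(x)^{-\beta},\qquad H_L(x)=\big(\delta(x)+L^{-1/2}\big)^{-\beta}.$$
We use periodic weights because a saturated block moves a unit by almost $\pm1$. Since $\beta<1$, there is a $1$-periodic function $\Phi\ge1$, with absolutely continuous derivative, such that
$$\Phi''=\int_0^1H(s)\,ds-H.$$
Both $\Phi$ and $\Phi'$ are bounded.

**Lemma 9.** *There are $c_1,C_1>0$ such that, for every $x\notin\mathbb Z$,*
$$\mathbb E\,\Phi(x+\Delta)\le\Phi(x)+\frac{C-c_1H_L(x)}L,\tag{16}$$
$$\mathbb E\,H(x+\Delta)\le C_1H_L(x)+C_1L^{-1/2}H(x),\tag{17}$$
$$\mathbb E\big[\phi'(u)^2H(x+\Delta)\mid W\big]\le C\sqrt L\,e^{-|p|}.\tag{18}$$

*Proof.* By symmetry of $\Delta$, and since $\delta(x+s)\le\delta(x)+|s|$,
$$\begin{aligned}\mathbb E\,\Phi(x+\Delta)-\Phi(x)&=\tfrac12\,\mathbb E\int_{-|\Delta|}^{|\Delta|}(|\Delta|-|s|)\,\Phi''(x+s)\,ds\\&\le C\,\mathbb E\Delta^2-\tfrac12\,\mathbb E\big[\Delta^2(\delta(x)+|\Delta|)^{-\beta}\big].\end{aligned}$$
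The first term is at most $C/L$ by (8). Since $p$ is symmetric and independent of $b$, the event $\{pb\ge0,\ |b|\ge\sigma_bL^{-1/2}\}$ has probability at least $c$. On it, $|\Delta|\ge L^{-1/2}\tanh\sigma_b$. The map $t\mapsto t^2(\delta(x)+t)^{-\beta}$ is increasing, so (16) follows.

For (17) we use the following bound. If $0\le\epsilon\le1$, and $g\ge0$ on $[-1,1]$ satisfies $\int g\le\kappa$ and $g(s)\le\kappa/(|s|+\epsilon)$, then
$$\int_{-1}^1H(x+s)g(s)\,ds\le C\kappa\,(\delta(x)+\epsilon)^{-\beta}.\tag{19}$$
To see this, put $\rho=(\delta(x)+\epsilon)/2$. The set where $\delta(x+s)\ge\rho$ contributes at most $\kappa\rho^{-\beta}$. On its complement, $|s|+\epsilon\ge\rho$, so $g\le\kappa/\rho$, while $H(x+s)$ has integral at most $C\rho^{1-\beta}$.

Let $\varphi_L$ be the density of $b$. The density $f$ of $u$ satisfies
$$f\le C\sqrt L,\qquad f(t)\le\varphi_L(t/2)+C\sqrt L\,\mathbb P(|p|>|t|/2).$$
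Since $\mathbb E\min(p^2,1)\le C/L$, these bounds give
$$f(t)\le\frac{C\sqrt L}{1+L\min(t^2,1)}.$$
On $\{|u|\le1\}$, the variable $\Delta$ therefore has density at most $C/(|s|+L^{-1/2})$. By (19), this event contributes at most $CH_L(x)$.

The event $\{u>1\}$ has probability at most $C/L$. On it, $\phi'(u)\ge1-\phi(u)$, so $\Delta-1$ has density at most $CL^{-1/2}/|s|$. By periodicity of $H$ and (19) with $\epsilon=0$, this event contributes at most $CL^{-1/2}H(x)$. The event $\{u<-1\}$ is treated in the same way. This proves (17).

Finally, the substitution $s=\phi(t)$ bounds the left side of (18) by
$$\sup_t\big[\varphi_L(t-p)\phi'(t)\big]\int_{-1}^1H(x+s)\,ds.$$
Now use $\phi'(t)\le4e^{-|p|}e^{|t-p|}$ and $\sup_y\varphi_L(y)e^{|y|}\le C\sqrt L$. ∎

**Lemma 10.** *Let $v_0$ be either $Ae$, for a fixed $e\in\mathbb R^Z$, or an independent standard Gaussian vector. Let $\zeta_l$ be further independent standard Gaussian vectors, let $\theta\in\{0,1\}$, and define*
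$$v_{l+1}=v_l+\phi'(u_l)\odot W_lv_l+\theta L^{-1/2}\zeta_l,\qquad\tau=\inf\{l:q_l>M\},$$
*where $\odot$ is the element-wise product. Then, for all sufficiently large $L$ and all $D$,*
$$\mathbb E\max_{l\le L}\frac{\|v_{l\wedge\tau}\|^2}D\le C,$$
*uniformly for $z$ in compact sets that avoid the origin.*

*Proof.* Include $v_0$ and $(\zeta_m)_{m<l}$ in the conditioning $\mathbb E_l$, and suppose $q_l\le M$. Fix a unit $i$, and write
$$x=x_{l,i},\qquad v=v_{l,i},\qquad\Theta=\phi'(u_{l,i})(W_lv_l)_i,\qquad S=S(v_l).$$
Since $\phi'(u)^2\le4e^{-|p|}e^{|b|}$, Lemma 8 and (18) give
$$\mathbb E_l\Theta^2\le CS,\qquad\mathbb E_l\big[\Theta^2H(x+\Delta)\big]\le C\sqrt L\,S.$$
Reversing the signs of the row and its bias reverses $\Theta$, so $\mathbb E_l\Theta=0$. As $\Phi$ is Lipschitz,
$$\mathbb E_l\big[2v\Theta\,\Phi(x+\Delta)\big]=\mathbb E_l\big[2v\Theta\,(\Phi(x+\Delta)-\Phi(x))\big]\le\mathbb E_l\Theta^2+Cv^2/L.$$
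Together with (16) and (17), this gives
$$\mathbb E_l\big[(1+(v+\Theta)^2)\,\Phi(x+\Delta)\big]\le(1+v^2)\Big(\Phi(x)+\frac{C-c_1H_L(x)}L\Big)+CS,$$
$$\mathbb E_l\big[(1+(v+\Theta)^2)\,H(x+\Delta)\big]\le2C_1(1+v^2)\big(H_L(x)+L^{-1/2}H(x)\big)+C\sqrt L\,S.$$

Put $\kappa=c_1/(2C_1)$ and $U=\Phi+\kappa H/L$. Add $\kappa/L$ times the second inequality to the first. The terms in $H_L$ cancel, and for $L\ge16C_1^2$ we obtain
$$\mathbb E_l\big[(1+(v+\Theta)^2)\,U(x+\Delta)\big]\le(1+v^2)\Big(\Phi(x)+\frac CL+\frac{\kappa H(x)}{2L}\Big)+C_2S.\tag{20}$$
Because $|x|\ge\delta(x)$ and $2-\gamma<\beta$, we have $C_2(1+|x|^{\gamma-2})\le C+\kappa H(x)/2$ for all $x$. Hence
$$C_2S\le\frac1D\sum_jv_{l,j}^2\Big(\frac CL+\frac{\kappa H(x_{l,j})}{2L}\Big).$$

Define
$$V_l=\frac1D\sum_i(1+v_{l,i}^2)\,U(x_{l,i}).$$
Averaging over $\zeta_l$ multiplies the left side of (20) by at most $1+1/L$. Averaging (20) over $i$ and using $U\ge1$, we get
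$$\mathbb E_lV_{l+1}\le(1+C/L)\,V_l\qquad\text{on }\{q_l\le M\}.$$

Some power of $H$ greater than one is locally integrable, and the law of $x_{0,i}$ modulo one has bounded density. So $\mathbb EV_0\le C$ by Hölder's inequality. It follows that $\mathbb E\|v_{l\wedge\tau}\|^2/D\le\mathbb EV_{l\wedge\tau}\le C$ for $l\le L$. Since $v_{l\wedge\tau}$ is a martingale, Doob's inequality completes the proof. ∎

### A.4 Gradients and training

**Proof of Theorem 4.** Apply Lemma 10 with an independent $v_0$ and $\theta=1$. Then
$$v_L=J(x_L,x_0)v_0+L^{-1/2}\sum_{l=0}^{L-1}J(x_L,x_{l+1})\zeta_l.$$
Given the network, $\|v_L\|^2/D$ has mean $\mathcal J$. Thus $\mathbb E[\mathcal J1_{\tau>L}]\le C_M$, for all $D$ and all $L$ above a threshold depending on $M$. By (10), $\mathbb P(\tau\le L)\le C/M^2$ with $C$ independent of $M$. Hence
$$\mathbb P(\mathcal J>R)\le C/M^2+C_M/R.$$
Choose $M$ and then $R$. ∎

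**Proof of Theorem 5.** Let
$$\mathcal G_0=\frac1D\int_0^1\|\partial_sx_L(z_s)\|^2\,ds.$$
Given the hidden layers, $\mathcal G$ is a nonnegative quadratic form in the Gaussian vector $G$, with mean $\mathcal G_0$. Diagonalizing it shows that the conditional mean of $e^{-\mathcal G}$ is at most $(1+2\mathcal G_0)^{-1/2}$. It therefore suffices to prove both claims for $\mathcal G_0$.

By (10) and Theorem 1, there is $R$ with $K_t(z_s,z_s)\le R^2$ for all $s,t\in[0,1]$. Partition $[0,1]$ into cells of equal length $\eta$.

*The case $\alpha>1$.* Let $\rho(s)=\max_l\|x_l(z_s)\|/\sqrt D$, which is continuous in $s$, and put
$$I=\int_0^11_{\rho(s)\le R+2}\,\max_l\frac{\|\partial_sx_l(z_s)\|^2}D\,ds.$$
Lemma 10 with $v_0=Ae$, $\theta=0$ and $M=(R+2)^2$ gives $\mathbb EI\le C$. By Theorem 1, with probability tending to one, $\rho\le R+1$ at all endpoints of cells.

On this event, $I<1/\eta$ implies $\rho<R+2$ everywhere. Otherwise, take the first point of some cell at which $\rho=R+2$. Between the left endpoint and this point, $\rho$ increases by at least $1$. By the Cauchy–Schwarz inequality it increases by at most $\sqrt{\eta I}<1$, a contradiction. So $\mathcal G_0\le I$ in this case, and
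$$\limsup_{L,D\to\infty}\mathbb P(\mathcal G_0\ge1/\eta)\le C\eta.$$

*The case $\alpha\le1$.* Consider the inputs $z_s$ and $z_{s+\eta}$, and let $t\in[\frac12,1]$. By (5), the corresponding law $\mu_t$ is that of $(X,X+T)$, where
$$X=\langle\Xi,z_s\rangle+Y+\sigma_bB_t,\qquad T=\eta\langle\Xi,e\rangle+Y'-Y,$$
and $\Xi$, $B_t$, $(Y,Y')$ are independent. Restricting to $|r|\le1/(|X|+|T|)$ gives
$$\int\big(\phi(r(X+T))-\phi(rX)\big)^2\,\nu_\alpha(dr)\ge c\,T^2(|X|+|T|)^{\alpha-2}.\tag{21}$$
The right side is increasing in $|T|$.

Shifting a centered Gaussian law can only decrease the mass of a centered interval. Hence $\mathbb P(|T|\ge\eta)\ge\mathbb P(|\langle\Xi,e\rangle|\ge1)>0$. By Chebyshev's inequality, for a large constant $R'$, the event
$$\{|T|\ge\eta,\ \ |\langle\Xi,z_s\rangle+Y|\le R'\}$$
has probability at least $c$. This event is determined by $(\Xi,Y,Y')$. On it, the conditional density of $X$ given these variables is at least $c$ on $[0,1]$. Therefore (7) and (21) give
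$$K_1(z_s,z_s)+K_1(z_{s+\eta},z_{s+\eta})-2K_1(z_s,z_{s+\eta})\ge c\,\eta^2\int_0^1(x+\eta)^{\alpha-2}dx,\tag{22}$$
with $c$ independent of $s$ and $\eta$.

By the Cauchy–Schwarz inequality,
$$\mathcal G_0\ge\frac1{\eta D}\sum_{j=0}^{1/\eta-1}\big\|x_L(z_{(j+1)\eta})-x_L(z_{j\eta})\big\|^2.$$
By Theorem 1 and (22), the right side converges in probability to a constant that is at least $c\int_0^1(x+\eta)^{\alpha-2}dx$. For $\alpha\le1$, this tends to infinity as $\eta\to0$. ∎

**Proof of Corollary 6.** By Theorems 1 and 2, the least eigenvalue of $K_1^{L,D}$ is at least $\lambda/2$ with probability tending to one. Under weak training,
$$\frac d{dt}(\hat y-y)=-K_1^{L,D}(\hat y-y),$$
which gives i). The matrix $K_1^{L,D}$ is the contribution of $G$ to $\mathcal K$, and the other contributions are positive semidefinite. This gives ii).

For the last claim, let $g_l=J(x_L,x_l)^\top G/\sqrt D$. Then
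$$\mathcal K(z,z)=q_L+\|z\|^2\|g_0\|^2+\frac1L\sum_{l=0}^{L-1}\Big(\sigma_b^2+\frac{n}{a_n^2}\,q_l\Big)\|\phi'(u_l)\odot g_{l+1}\|^2.$$
The function $r^2h(r)$ is positive and nondecreasing, so $n/a_n^2\le C$. The mean of $\mathcal K(z,z)$ over $G$ is therefore at most $C(1+\max_lq_l)(1+\mathcal J)$. By (10) and Theorem 4, the trace of $\mathcal K$ is bounded in probability. Together with ii), this bounds the condition number. ∎
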